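\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Dropout as a Polynomial-Time Solver for Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dropout for matrix factorization (MF) is usually studied by averaging over the masks and describing the minimizers of the resulting objective. This does not say whether the algorithm finds a minimizer, or how long it takes. We prove that Bernoulli dropout, run from a Gaussian initialization with a constant step size on a factorization of polynomial width, minimizes every smooth convex function with bounded sublevel sets on the positive semidefinite cone in polynomially many iterations. In particular, it solves nuclear norm regularized problems with no incoherence, restricted isometry or strong convexity assumption, and with no added perturbation. The randomness of the masks is responsible: on some instances, gradient descent needs exponentially many iterations, and at large width so does gradient descent on the averaged dropout objective. The proof rests on a Golden--Thompson type inequality for long products of slowly varying matrices from which factors are dropped at random.
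\end{abstract}

\section{INTRODUCTION}

Matrix completion, matrix sensing and multi-task learning all lead to convex problems of the form
\begin{equation}\label{eq:MA}
\min_{A}\ \ell(A)+\gamma\|A\|_\star ,
\end{equation}
where $\ell$ is a convex loss and the nuclear norm favors low rank. In practice one writes $A=UV^\top$, replaces $\|A\|_\star$ by $\frac12(\|U\|_F^2+\|V\|_F^2)$, and takes gradient steps on the factors. If $U$ and $V$ are stacked into one matrix $W$, this is a special case of replacing
\begin{equation}\label{eq:MF}
f^\star=\min_{Z\succeq0}f(Z)\qquad\text{by}\qquad \min_{W\in\R^{n\times d}}f(WW^\top),
\end{equation}
with $f$ convex. For $d\ge n$ the two problems have the same value. The second one, however, has saddle points, and training may stay near them for a very long time.

Dropout \cite{srivastava} keeps each column of $W$ with probability $\theta$ at each iteration and updates only the columns that were kept. It is a stochastic gradient method for
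\begin{equation}\label{eq:F}
F(W)=\E_r f\big(Z_r(W)\big),\qquad Z_r(W)=\tfrac1\theta W\diag(r)W^\top ,
\end{equation}
where $r$ has independent Bernoulli$(\theta)$ entries. For the squared loss, Cavazza et al.\ \cite{cavazza} computed this expectation and related its global minimizers to a convex problem with a squared nuclear norm. They proposed dropout as a link between the factorized and the convex formulations. That link concerns minimizers. We ask whether it also holds for the algorithm: does dropout training solve the convex problem, and does it do so in polynomial time?

Our contributions are as follows.
\begin{enumerate}
\item Our main result is that it does, for every smooth convex $f$ with bounded sublevel sets and every $0<\theta<1$ (Theorem~\ref{thm:main}). The number of iterations does not grow with the width, and mini-batch gradients are allowed.
\item As a consequence, dropout solves \eqref{eq:MA}, and its version with a squared nuclear norm, in polynomial time on arbitrary data (Corollary~\ref{cor:nuclear}).
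\item We identify the mechanism. A product of slowly varying, non-commuting matrices with randomly dropped factors grows at least as fast as the exponential of their sum, up to a lower-order term in the exponent (Theorem~\ref{thm:growth}).
\item We show by an example that the guarantee is lost when the masks are removed, and also when they are averaged out (Proposition~\ref{prop:slow} and Corollary~\ref{cor:det}). Dropout and its deterministic reformulation have the same objective, but their iteration counts can differ exponentially.
\end{enumerate}

\myparagraph{Paper outline} Section~\ref{sec:rw} discusses earlier work. Sections~\ref{sec:main}--\ref{sec:slow} state and interpret the results, and Section~\ref{sec:end} concludes. The proofs are collected in the Supplementary Material, which follows the references.

\section{RELATED WORK}\label{sec:rw}

Following \cite{cavazza}, Mianjy, Arora and Vidal \cite{mav} described the global optima of dropout for linear networks with one hidden layer. For tied weights, the squared loss and a small dropout rate, they also showed that local minima are global and saddles are strict. The induced regularizer was later studied for deep linear networks \cite{ma19}, structured masks \cite{pal} and matrix completion \cite{abms}. Senen-Cerda and Sanders \cite{senen} obtained convergence rates near a minimizer of a shallow linear network, and Mianjy and Arora \cite{ma20} analyzed ReLU networks in the lazy regime. Wei, Kakade and Ma \cite{wei} separated the effect of the dropout penalty from that of the dropout noise. Chizat, Marion and Yesbay \cite{cmy} showed that, in mean-field networks with fixed $\theta$, the penalty vanishes at large width and only a random thinning of the updates remains. Our result shows that this thinning can be worth an exponential factor.

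Conditions under which local minimizers of \eqref{eq:MF} are global go back to \cite{bm,bmp,hv}. Chizat and Bach \cite{cb} proved that infinitely wide gradient flows reach a global minimum if they converge. Their result has no rate, and Chizat \cite[Section 4.3]{chizat} identifies the obstruction: mass that is needed later may first become extremely small. Quantitative guarantees typically use further structure, such as restricted isometry \cite{mz}, or a Polyak--{\L}ojasiewicz inequality together with conservation laws \cite{zp}.

Gradient descent can need exponential time to pass a sequence of strict saddles \cite{du}. Isotropic perturbations remove the problem \cite{jin}, as does any noise whose variance along the direction of most negative curvature is bounded below \cite{dane}. These results do not apply to dropout. Its noise is multiplicative, so the variance along the escape direction can be exponentially small. To our knowledge, no global polynomial bound was previously available for dropout on \eqref{eq:MF}.

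Our analysis is inspired by the pinching proof of the Golden--Thompson inequality and its multivariate extension by Sutter, Berta and Tomamichel \cite{sbt}. It also uses the recent proof of the asymptotic Gotsman--Linial conjecture \cite{gl,openai}.

\section{DROPOUT FOR CONVEX MATRIX PROBLEMS}\label{sec:main}

Let $f$ be convex and differentiable on symmetric $n\times n$ matrices. Fix a retain probability $0<\theta<1$, an accuracy $0<\eps\le1$ and an initial scale $0<\sigma\le1$. The size of the problem is measured by two numbers $R,L\ge1$.
\begin{itemize}
\item[(A1)] If $Z\succeq0$ and $f(Z)\le\eps+\max\{f(Y):Y\succeq0,\ \tr Y\le2n/\theta\}$, then $\tr Z\le R$.
\item[(A2)] On $\mathcal K=\{Z\succeq0:\tr Z\le2R/\theta\}$, the gradient $\nabla f$ is bounded by $L$ and is $L$-Lipschitz, both in Frobenius norm.
\end{itemize}
By (A1), a minimizer $Z^\star$ exists, $\tr Z^\star\le R$, and $R\ge 2n/\theta$.

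\begin{algorithm}[h]
Draw $W_0\in\R^{n\times d}$ with independent $\mathcal N(0,\sigma^2/d)$ entries\;
\For{$t=0,\dots,N-1$}{
Draw $r^t\in\{0,1\}^d$ with independent Bernoulli$(\theta)$ entries\;
Set $G_t=\nabla f\big(Z_{r^t}(W_t)\big)$\;
Set $W_{t+1}=W_t-\frac{\eta}{L\theta}\,G_tW_t\diag(r^t)$\;}
\caption{Dropout training}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} is the column dropout of \cite{cavazza}, written for a general objective. To cover mini-batches, we also allow $G_t$ to be any symmetric estimate of $\nabla f(Z_{r^t}(W_t))$ that is unbiased given $r^t$ and the past, and satisfies $\|G_t\|_F\le L$ whenever $Z_{r^t}(W_t)\in\mathcal K$.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Assume \textup{(A1)} and \textup{(A2)}. Choose an integer $q$, a step size $\eta$ and a width $d$ such that
\begin{equation}\label{eq:par}
q\ge C\Big(\frac{LR}{\eps\,\theta(1-\theta)}+\log\frac1\sigma\Big),\qquad e^{-q/3}\le\eta\le q^{-1600},\qquad d\ge\eta^{-2}.
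\end{equation}
Run Algorithm~\ref{alg} for $N=q^{400}\lceil q^{-360}/\eta\rceil\le 2q^{40}/\eta$ iterations. Then, with probability at least $1-\eta^{1/4}$,
\[
f(W_NW_N^\top)\le F(W_N)\le f^\star+\eps .
\]
\end{thm}

With the smallest $q$, the largest $\eta$ and the smallest $d$ allowed by \eqref{eq:par}, both the width and the number of iterations are polynomial in $L$, $R$, $1/\eps$, $1/(\theta(1-\theta))$ and $\log(1/\sigma)$. Smaller step sizes are covered by increasing $q$, and the training time $\eta N$ then grows only polylogarithmically in $1/\eta$. Nothing is assumed about the rank, the spectrum or the uniqueness of $Z^\star$.

\begin{remark}
The exponents were chosen to keep the proof short, and are far too large to guide practice. The required width also exceeds the number of iterations. For this reason the theorem does not cover the schedule $\theta\asymp1/d$ of \cite{cavazza}, and the low-rank penalty in the next section is an explicit part of $f$.
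\end{remark}

\section{CONSEQUENCES FOR THE NUCLEAR NORM}\label{sec:nuclear}

Let $n=n_1+n_2$, let $W$ stack $U\in\R^{n_1\times d}$ on $V\in\R^{n_2\times d}$, and let $Z_{12}$ denote the upper right $n_1\times n_2$ block of $Z$.

\begin{cor}\label{cor:nuclear}
Let $\ell\ge0$ be convex with an $L_\ell$-Lipschitz gradient, let $\gamma>0$, and let $a\in\{1,2\}$. Run Algorithm~\ref{alg} with $\sigma=1$ on $f(Z)=\ell(Z_{12})+\gamma(\frac12\tr Z)^a$. One can choose $d$, $N$ and $1/\eta$ polynomial in $n$, $L_\ell$, $\ell(0)$, $\gamma$, $1/\gamma$, $1/\eps$ and $1/(\theta(1-\theta))$ so that, with probability at least $1-\eta^{1/4}$, the product $\hat A=U_NV_N^\top$ satisfies
\[
\ell(\hat A)+\gamma\|\hat A\|_\star^a\le\min_A\big[\ell(A)+\gamma\|A\|_\star^a\big]+\eps .
\]
\end{cor}

For $a=1$, the algorithm is dropout with weight decay on the retained columns. It therefore solves regularized matrix completion for every pattern of observed entries, and regularized matrix sensing for every measurement operator. For $a=2$ and $\ell(A)=\|X-A\|_F^2$, the convex problem is the one in \cite{cavazza}.

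\section{PRODUCTS WITH DROPPED FACTORS}\label{sec:growth}

Put $A_t=-G_t/L$ and $\alpha=\eta/\theta$. During training, a column whose masks are $r_0,\dots,r_{N-1}$ is multiplied by
\begin{equation}\label{eq:Phi}
\Phi=(I+\alpha r_{N-1}A_{N-1})\cdots(I+\alpha r_0A_0).
\end{equation}
If training stalls above $f^\star$, convexity forces $\eta\sum_tA_t$ to have a large positive eigenvalue. If the $A_t$ commuted, $\Phi$ would then be exponentially large, which is incompatible with bounded iterates. The difficulty is that they do not commute. A direction that was strongly contracted can be rotated into the direction that is later expanded, and the two effects cancel. We show that the masks prevent this cancellation when the $A_t$ vary slowly on average.

Let $T=q^{40}$ and $m=\lceil T^{-9}/\eta\rceil$, so that $N=T^{10}m$ and $T\le\eta N\le2T$. Divide the iterations into $T^{10}$ \emph{cells} of $m$ consecutive steps, and group the cells into $K=T^5$ \emph{blocks} of $T^5$ consecutive cells. Let $B_i$ be the average of $A_t$ over block $i$. We call a sequence of symmetric matrices $(A_t)_{t<N}$ \emph{admissible} if, in operator norm,
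\begin{equation}\label{eq:adm}
\|A_t\|\le1\ \text{ for all }t,\qquad\sum_{i}\|B_{i+1}-B_i\|\le T^{2/3}.
\end{equation}

\begin{thm}\label{thm:growth}
There is an absolute constant $C_0$ such that the following holds whenever $q\ge\max\{C_0,n,\frac1\theta,\frac1{1-\theta}\}$ and $e^{-q/3}\le\eta\le T^{-40}$. For every fixed admissible sequence and independent Bernoulli$(\theta)$ variables $r_t$,
\[
\E\log\|\Phi\|_F\ \ge\ \lmax\Big(\eta\sum_{t<N}A_t\Big)-C_0\,\frac Tq .
\]
\end{thm}

The proof has two parts. The second moment of a column evolves roughly as $\dot X=AX+XA+\kappa AXA$, with a very small $\kappa$. Whenever $A$ rotates a large direction of $X$ into a much smaller one, the last term increases $\det X$ by a constant factor, so this can happen only rarely. We deduce that $\log X$ increases, in the semidefinite order, almost as it would for commuting matrices. The second part passes from the second moment, which might be carried by rare masks, to the expected logarithm. This is where threshold functions enter.

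In Algorithm~\ref{alg} the $A_t$ depend on the masks. We remove this dependence by a union bound over all admissible sequences, and this is the reason for the large width.

\section{STOCHASTIC VS.\ DETERMINISTIC TRAINING}\label{sec:slow}

One might suspect that Theorem~\ref{thm:main} is an effect of width alone. The following example rules this out.

\begin{prop}\label{prop:slow}
There is an absolute constant $c_0>0$ such that, for every even $n$, some convex $f$ satisfies \textup{(A1)} and \textup{(A2)} with $\theta=\eps=\frac12$, $R=O(n^2)$ and $L=O(1)$, and has the following property. Let $d$ be arbitrary, let the rows of $W_0$ have squared norms in $[\frac12,2]$, and let $\eta\le c_0/n^2$. Then gradient descent, $W_{t+1}=W_t-\eta\nabla f(W_tW_t^\top)W_t$, satisfies
\[
f(W_tW_t^\top)\ge f^\star+\tfrac32\qquad\text{for all }t<c_02^{n/2}/\eta .
\]
\end{prop}

\begin{cor}\label{cor:det}
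Fix such $f$ and $\eta$, and take $\theta=\frac12$ and the Gaussian initialization with $\sigma=1$. With probability tending to one as $d\to\infty$, gradient descent on the averaged objective, $W_{t+1}=W_t-\frac\eta2\nabla F(W_t)$, satisfies $f(W_tW_t^\top)\ge f^\star+1$ for all $t<c_02^{n/2}/\eta$.
\end{cor}

On the same instances and at the same large widths, Theorem~\ref{thm:main} shows that dropout reaches $f^\star+\frac12$ in $\mathrm{poly}(n)$ iterations. The speed-up thus comes from sampling the masks, and the regularizer that they induce does not reproduce it.

\section{CONCLUSIONS}\label{sec:end}

We showed that dropout connects factorized and convex matrix problems at the level of algorithms. On a polynomially wide factorization it reaches the convex optimum in polynomial time, in the worst case over the data, whereas its noiseless counterparts can take exponential time. It remains open to find the true exponents, to decide whether a width independent of the step size suffices, and to treat the schedule $\theta\asymp1/d$, under which the masks would supply both the regularizer and the escape from saddle points.

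\appendix
\section*{SUPPLEMENTARY MATERIAL}

Constants in $O(\cdot)$ are absolute, and $q$ exceeds a sufficiently large absolute constant. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $P_S$ for the orthogonal projector onto $S$, and $P^\perp=I-P$. In Sections~\ref{app:det}--\ref{app:main},
\[
n\le q,\qquad T=q^{40},\qquad K=T^5,\qquad h=\eta N/K\in[T^{-4},2T^{-4}],\qquad \rho=T^{-2}.
\]
Note that $h\sum_iB_i=\eta\sum_tA_t$, $m\ge T^{31}$ and $e^{-q}\le\rho$.

\section{A DETERMINISTIC GROWTH INEQUALITY}\label{app:det}

\begin{prop}\label{prop:det}
Let $B_0,\dots,B_{K-1}$ be symmetric, with $\|B_i\|\le1$ and $\sum_i\|B_{i+1}-B_i\|\le T^{2/3}$. Let $\kappa\ge e^{-q}$ and $X_0=I$, and suppose that
\begin{equation}\label{eq:rec}
X_{i+1}\succeq M_iX_iM_i^\top+\kappa H_iX_iH_i^\top,\qquad\|M_i-I-hB_i\|\le h\rho,\qquad\|H_i-B_i\|\le\rho .
\end{equation}
Then $\frac12\log\|X_K\|\ge\lmax(h\sum_iB_i)-O(T/q)$.
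\end{prop}

Put $\Lambda_i=-\frac12\log X_i$. We may assume $\|X_K\|\le e^{4T}$, since otherwise the claim is trivial. As $\|M_i^{-1}\|\le e^{3h}$ and $hK\le2T$, \eqref{eq:rec} then gives $\|\Lambda_i\|\le8T$ for all $i$.

Define the \emph{cost} of $v\ne0$ at index $i$ by $c_i(v)=\log(|e^{\Lambda_i}v|/|v|)$. The cost of a subspace is the largest cost of its nonzero vectors. Inverting $X_{i+1}\succeq M_iX_iM_i^\top$ gives
\begin{equation}\label{eq:transport}
|e^{\Lambda_{i+1}}M_iv|\le|e^{\Lambda_i}v| .
\end{equation}
A \emph{gap subspace} at index $i$ is a spectral subspace $\{\Lambda_i\le s\}$ such that $\Lambda_i$ has no eigenvalue in $(s,s+q)$. The index $i<K$ is \emph{good} if every gap subspace $S$ satisfies $\|P_S^\perp B_iP_S\|\le3\rho$, and \emph{bad} otherwise.

\begin{lem}\label{lem:bad}
There are at most $\rho/h$ bad indices.
\end{lem}
\begin{proof}
Let $H'=M_i^{-1}H_i$, so that $\|H'-B_i\|\le2\rho$. By \eqref{eq:rec},
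\[
\frac{\det X_{i+1}}{\det X_i}\ge e^{-6nh}\big(1+\kappa\|e^{\Lambda_i}H'e^{-\Lambda_i}\|^2\big).
\]
If $i$ is bad, some gap subspace $S$ has $\|P_S^\perp H'P_S\|\ge\rho$. Then $\|P_S^\perp e^{\Lambda_i}H'e^{-\Lambda_i}P_S\|\ge e^q\rho$, and the last factor is at least $1+e^q\rho^2\ge2$. Since $\log\det X_K\le4nT$, there are $O(nT)$ bad indices. This is less than $T^2/2\le\rho/h$.
\end{proof}

A \emph{window} is a range $i_0\le i<i_1$ whose duration $\tau=h(i_1-i_0)$ is at most $2q^4$. The next lemma is the key step. It says that the cost in a given direction decreases at the expected rate, even if the matrices $M_i$ carry that direction elsewhere.

\begin{lem}\label{lem:thread}
Let $P$ be an orthogonal projector, $-2\le b\le1$ and $\rho\le\delta\le2q^{-8}$. Suppose that, throughout a window,
\[
PB_iP\succeq bP,\qquad P^\perp B_iP^\perp\preceq(b-q^{-2})P^\perp,\qquad\|P^\perp B_iP\|\le\delta .
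\]
Then for every unit vector $v=Pv$ there is a unit vector $v'$ with
\[
|v'-v|=O(q^6\delta),\qquad c_{i_1}(v')\le c_{i_0}(v)-b\tau+O(q^3).
\]
\end{lem}
\begin{proof}
Let $\beta=16q^2\delta$ and $\mathcal C=\{u:|P^\perp u|\le\beta|Pu|\}$. For $u\in\mathcal C$ we have $|u|\le2|Pu|$, and hence
\[
|PM_iu|\ge(1+hb-4h\delta)|Pu|,\qquad|P^\perp M_iu|\le(1+hb-hq^{-2})|P^\perp u|+4h\delta|Pu| .
\]
Since $4\delta(1+\beta)\le q^{-2}\beta$, it follows that $M_i\mathcal C\subset\mathcal C$. The first inequality, \eqref{eq:transport} and $\delta\tau\le1$ also give, for $i_0\le i\le j\le i_1$,
\begin{equation}\label{eq:cone}
c_j(M_{j-1}\cdots M_iu)\le c_i(u)-bh(j-i)+O(1)\qquad(0\ne u\in\mathcal C).
\end{equation}

We carry a subspace $U\subset\mathcal C$ through the window, starting from $U=\R v$. At a good index we may first enlarge $U$, as described next. At every index we then replace $U$ by $M_iU$.

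\emph{Enlargement.} Let $i$ be good and let $s=c_i(U)$. One of the $n+1$ intervals $(s+kq,s+(k+1)q)$, $0\le k\le n$, contains no eigenvalue of $\Lambda_i$. It defines a gap subspace $S$ of cost at most $s+nq$, and every unit $u\in U$ has $|P_S^\perp u|\le e^{-q}\le\rho$. Write $S=S_+\oplus S_-$, where $S_+$ is spanned by the eigenvectors of the compression of $B_i$ to $S$ with eigenvalue at least $b-\frac12q^{-2}$, and $S_-$ by the other eigenvectors.

Let $\hat B$ and $\tilde B$ be the block-diagonal parts of $B_i$ with respect to $P$ and to $P_S$. Then $\|\hat B-\tilde B\|\le\delta+3\rho\le4\delta$, and $S_\pm$ are invariant under $\tilde B$. We use the Davis--Kahan theorem \cite{dk}: if invariant subspaces of two symmetric matrices carry spectra on opposite sides of an interval of length $g$, then the product of their projectors has norm at most $1/g$ times the distance between the matrices. With $g=\frac12q^{-2}$, it gives
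\[
\|P^\perp P_{S_+}\|\le\beta/2,\qquad\|PP_{S_-}\|\le\beta/2 .
\]
Thus $S_+\subset\mathcal C$, and every unit $u\in U$ is within $\rho+\beta/2+\beta\le2\beta$ of $S_+$. In particular $\dim S_+\ge\dim U$.

If $\dim S_+>\dim U$, we replace $U$ by $S_+$. This raises the cost by at most $nq$, and it happens fewer than $n$ times. Otherwise we keep $U$, and $\|P_U-P_{S_+}\|\le2\beta$. Since $\|P_{S_+}^\perp B_iP_{S_+}\|\le3\rho$, in both cases we now have $\|P_U^\perp B_iP_U\|=O(\beta)$.

\emph{Displacement.} For a unit vector $u\in U$,
\[
M_i(u-hP_UB_iu)=u+hP_U^\perp B_iu+O(h\rho).
\]
So $u$ is within $O(h\beta)$ of $M_iU$ at a good index, and within $O(h)$ at a bad one. The quantity $\|P_{U'}^\perp P_U\|$ obeys the triangle inequality along a chain of subspaces. By Lemma~\ref{lem:bad}, the distance from $v$ to the final subspace is therefore $O(n\beta+\tau\beta+\rho)=O(q^6\delta)$. Applying \eqref{eq:cone} between enlargements, we see that this subspace has cost at most $c_{i_0}(v)-b\tau+n(nq+O(1))$. Take for $v'$ the normalized projection of $v$ onto it.
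\end{proof}

Call a window \emph{calm} if $\|B_i-B_{i_0}\|\le q^{-8}$ throughout it.

\begin{lem}\label{lem:window}
If a window starts at a good index, then
\[
\Lambda_{i_1}\preceq\Lambda_{i_0}-h\sum_{i_0\le i<i_1}B_i+O(q^4)I .
\]
If it is also calm, the error $O(q^4)$ improves to $O(q^3)$.
\end{lem}
\begin{proof}
Split the spectrum of $\Lambda_{i_0}$ into clusters by cutting at every gap of length at least $q$. Each cluster has diameter at most $nq$. Let $B'$ be the block-diagonal part of $B_{i_0}$ with respect to the spectral subspaces of the clusters. Since $i_0$ is good, $\|B'-B_{i_0}\|\le3n\rho$. Choose an orthonormal basis $e_1,\dots,e_n$ such that $B'e_j=a_je_j$ and each $e_j$ lies in the subspace of one cluster. Let $s_j$ be the top of that cluster. Then $|a_j|\le1$ and
\begin{equation}\label{eq:basis}
c_{i_0}(e_j)\le s_j,\qquad\sum_js_je_je_j^\top\preceq\Lambda_{i_0}+nqI .
\end{equation}
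Let $\Pi(x)$ be the spectral projector of $\Lambda_{i_1}$ for $(x,\infty)$. A unit vector $v'$ with $c_{i_1}(v')\le x-q$ has $|\Pi(x)v'|\le\rho$. Hence Lemma~\ref{lem:thread}, with $P=I$, $b=-1$ and $\delta=\rho$, shows that for a large absolute constant $C'$
\begin{equation}\label{eq:crude}
|\Pi(x)e_j|=O(q^6\rho)\qquad\text{if }x\ge s_j+\tau+C'q^3 .
\end{equation}

Suppose that the window is calm, so that $\|B_i-B'\|\le\delta:=2q^{-8}$ throughout. For each $j$, choose $b'\in[a_j-2nq^{-2},a_j]$ such that $B'$ has no eigenvalue in $(b'-2q^{-2},b')$. Lemma~\ref{lem:thread} applies to $e_j$, with $P$ the spectral projector of $B'$ for $[b',\infty)$ and $b=b'-\delta$. Since $(a_j-b)\tau=O(q^3)$, it gives
\begin{equation}\label{eq:fine}
|\Pi(x)e_j|=O(q^{-2})\qquad\text{if }x\ge\nu_j:=s_j-a_j\tau+C'q^3 .
\end{equation}
Let $Q(x)$ project onto the span of the $e_j$ with $\nu_j>x$. Since $Q\Pi Q\preceq Q$ and $\|\Pi-Q\Pi Q\|\le2\|\Pi Q^\perp\|$,
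\[
\Pi(x)\preceq Q(x)+2\sum_{j:\nu_j\le x}|\Pi(x)e_j|\,I .
\]
Integrate over $x\in[-9T,9T]$, using \eqref{eq:fine} on $[\nu_j,\nu_j+2\tau]$ and \eqref{eq:crude} beyond. We obtain
\[
\Lambda_{i_1}\preceq\sum_j\nu_je_je_j^\top+O(n\tau q^{-2}+nTq^6\rho)I\preceq\Lambda_{i_0}-\tau B'+O(q^3)I ,
\]
where the last step uses \eqref{eq:basis}. As $\|\tau B'-h\sum_{i_0\le i<i_1} B_i\|\le\tau\delta\le1$, the calm case follows.

For a general window, the same integration with $\nu_j=s_j+\tau+C'q^3$ needs only \eqref{eq:crude}. It gives $\Lambda_{i_1}\preceq\Lambda_{i_0}+O(q^4)I$, which suffices because $\|h\sum_{i_0\le i<i_1} B_i\|\le2q^4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
The index $0$ is good because $\Lambda_0=0$. By Lemma~\ref{lem:bad}, we can partition the indices into windows that start at good indices and, except for the last, have duration at least $q^4$. There are $O(T/q^4)$ windows, and at most $q^8T^{2/3}$ of them are not calm. Summing Lemma~\ref{lem:window} gives
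\[
\Lambda_K\preceq-h\sum_iB_i+O(T/q+q^{12}T^{2/3})I .
\]
Since $q^{12}T^{2/3}\le T/q$ and $\frac12\log\|X_K\|=\lmax(-\Lambda_K)$, the claim follows.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:growth}}\label{app:growth}

We write $r^{\oplus t}$ for $r$ with its $t$-th bit flipped. For $\theta=\frac12$, the next lemma is the theorem of \cite{openai}, with a slightly worse constant. As that work is a recent preprint, we include a proof in Section~\ref{app:gl}.

\begin{lem}\label{lem:gl}
Let $g=\mathbf 1[p>0]$, where $p$ is a real polynomial of degree at most $D$ on $\{0,1\}^m$. If $r$ has independent Bernoulli$(\theta)$ entries, then
\[
\sum_{t=1}^m\Pr\big[g(r)\ne g(r^{\oplus t})\big]\le\frac{5D\sqrt m}{\min(\theta,1-\theta)} .
\]
\end{lem}

In each cell $j=1,\dots,T^{10}$, choose a uniformly random step $t_j$, called a \emph{site}, and a uniformly random point $\omega_j$ of the complex unit circle. These choices are independent of each other and of the masks. Let $\zeta=T^{-10}$. Let $\Phi^{(j)}$ be the product \eqref{eq:Phi} with $r_{t_i}$ replaced by $r_{t_i}+\zeta\omega_i$ for all $i\le j$. Thus $\Phi^{(0)}=\Phi$, and we write $\tilde\Phi$ for the last product of the sequence.

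\myparagraph{Step 1: the complex perturbations add almost nothing} Every factor is within $2\alpha$ of $I$, and $\alpha N\le2qT$. So all partial products and their inverses have norm at most $e^{8qT}$.

Fix $j$, and condition on all the variables that belong to other cells. Then $\Phi^{(j-1)}=\Psi(r)$ is a matrix-valued multilinear polynomial in the $m$ masks of cell $j$. On $\{0,1\}^m$, its part of degree $k$ has norm at most $e^{16qT}(\alpha m)^k$, and $\alpha m\le\frac12$. Let $\Psi'$ be the truncation of $\Psi$ to degree $T^2$, and put $\psi=\log\|\Psi'\|_F$. Since $\|\Psi\|_F\ge e^{-8qT}$, we have, everywhere on the cube,
\[
\big|\psi-\log\|\Psi\|_F\big|\le\zeta,\qquad|\psi|\le T^2 .
\]
For each $s$, the function $\mathbf 1[\psi>s]$ is the threshold function of $\|\Psi'\|_F^2-e^{2s}$, a real polynomial of degree at most $2T^2$. Integrating Lemma~\ref{lem:gl} over $s\in[-T^2,T^2]$ gives
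\[
\E\,|\psi(r)-\psi(r^{\oplus t_j})|\le\frac{20\,qT^4}{\sqrt m}\le\zeta .
\]
Since $\Psi$ is affine in each variable, $\Phi^{(j)}=\Psi(r)\pm\zeta\omega_j(\Psi(r^{\oplus t_j})-\Psi(r))$. Hence
\[
\|\Phi^{(j)}\|_F\le(1+2\zeta)\max\{\|\Psi(r)\|_F,\|\Psi(r^{\oplus t_j})\|_F\},
\]
and so $\E\log\|\Phi^{(j)}\|_F\le\E\log\|\Phi^{(j-1)}\|_F+O(\zeta)$. Summing over the $1/\zeta$ cells,
\begin{equation}\label{eq:step1}
\E\log\|\Phi\|_F\ge\E\log\|\tilde\Phi\|_F-O(1).
\end{equation}

\myparagraph{Step 2: the perturbed product dominates a second moment} Fix the masks and the sites, and put $E_t=I+\alpha r_tA_t$. For a set $S$ of cells, let $\Phi_S$ be the product \eqref{eq:Phi} with $E_{t_j}$ replaced by $A_{t_j}$ for $j\in S$. Then
\[
\tilde\Phi=\sum_S(\alpha\zeta)^{|S|}\Phi_S\prod_{j\in S}\omega_j .
\]
For complex matrices $a,b$, the function $z\mapsto\log\|a+zb\|_F$ is subharmonic, and $\|a+\omega b\|_F=\|b+\bar\omega a\|_F$. Therefore $\E_\omega\log\|a+\omega b\|_F\ge\log\max\{\|a\|_F,\|b\|_F\}$. Applying this one variable at a time, as in Mahler's coefficient inequality \cite{mahler}, we get
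\[
\E_\omega\log\|\tilde\Phi\|_F\ge\log\mu,\qquad\mu=\max_S\,(\alpha\zeta)^{|S|}\|\Phi_S\|_F .
\]
Let $\kappa=\eta^3\ge e^{-q}$, and define $Y_0=I$ and
\[
Y_{t+1}=E_tY_tE_t+\kappa\,\mathbf 1[t\text{ is a site}]\,A_tY_tA_t .
\]
Since $\kappa/(\alpha\zeta)^2\le\eta T^{20}\le\zeta$, we have $\tr Y_N=\sum_S\kappa^{|S|}\|\Phi_S\|_F^2\le\mu^2(1+\zeta)^{1/\zeta}\le e\mu^2$. Together with \eqref{eq:step1}, this yields
\begin{equation}\label{eq:step2}
\E\log\|\Phi\|_F\ge\tfrac12\E\log\|Y_N\|-O(1).
\end{equation}

\myparagraph{Step 3: passing to blocks} Let $X_i=Y_{iN/K}$, and let $M_i$ be the ordered product of the $E_t$ over block $i$. For a site $t$ in this block, let $M_{i,t}$ be the same product with $A_t$ in place of $E_t$. Let $H_i$ be the average of $M_{i,t}$ over the $T^5$ sites of the block. The map $H\mapsto HX_iH^\top$ is convex in the semidefinite order, so
\[
X_{i+1}\succeq M_iX_iM_i^\top+\kappa\sum_{\text{sites }t}M_{i,t}X_iM_{i,t}^\top\succeq M_iX_iM_i^\top+\kappa H_iX_iH_i^\top .
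\]
Expanding the products, with averages taken within block $i$,
\[
M_i=I+h\operatorname*{avg}_{\text{steps }t}\frac{r_t}\theta A_t+O(q^2h^2),\qquad H_i=\operatorname*{avg}_{\text{sites }t}A_t+O(qh).
\]
Each average has mean $B_i$, and consists of at least $T^5$ independent terms with entries bounded by $q$. By Hoeffding's inequality, a given entry deviates by more than $\rho/(2n)$ with probability at most $2\exp(-T/(8q^4))$. Hence \eqref{eq:rec} holds for all $i$ with probability at least $1-T^{-2}$, and on this event Proposition~\ref{prop:det} applies. On the complement we use $\frac12\log\|Y_N\|\ge\log\|\Phi\|\ge-8qT$, which costs $O(1)$ in the expectation. The theorem now follows from \eqref{eq:step2}. \qed

\section{PROOFS OF THEOREM \ref{thm:main} AND COROLLARY \ref{cor:nuclear}}\label{app:main}

Dividing $f$ and $\eps$ by $L$, we may assume $L=1$. Write the $k$-th column of $W_0$ as $\sigma g_k/\sqrt d$, where $g_k$ is standard Gaussian. For a sequence $A=(A_t)$, let $\Phi_k(A)$ be the product \eqref{eq:Phi} formed with the masks of column $k$. Let $\mathcal A$ be the set of admissible sequences with
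\[
\lmax\Big(\eta\sum_tA_t\Big)\ge(C_0+3)\,T/q .
\]

\begin{lem}\label{lem:uniform}
With probability at least $1-\eta$, every $A\in\mathcal A$ satisfies $\frac{\sigma^2}d\sum_k|\Phi_k(A)g_k|^2>R$.
\end{lem}
\begin{proof}
Fix $A\in\mathcal A$. By Theorem~\ref{thm:growth}, $\log\|\Phi_k\|_F$ has mean at least $3T/q$. It never exceeds $3qT$, so it is at least $2T/q$ with probability at least $1/(3q^2)$. Given $\Phi_k$, we have $|\Phi_kg_k|\ge\frac12\|\Phi_k\|\ge\|\Phi_k\|_F/(2\sqrt n)$ with probability at least $\frac12$. Also $\Pr[|g_k|>T]\le n/T^2$. Hence the event
\[
|\Phi_k(A)g_k|\ge2e^{T/q}\quad\text{and}\quad|g_k|\le T
\]
has probability at least $1/(8q^2)$. These events are independent over $k$. By Chernoff's bound, at least $d/(16q^2)$ of them occur, except with probability $\exp(-d/(64q^2))$.

In the norm $\max_t\|A_t\|$, the set $\mathcal A$ contains an $e^{-T^2}$-net with at most $(3e^{T^2})^{Nn^2}\le\exp(4q^2T^3/\eta)$ points. Since $d\ge\eta^{-2}\ge T^{40}/\eta$, the previous conclusion holds at all points of the net with probability at least $1-\eta$. Moving from a sequence to the nearest point of the net changes each $\Phi_k$ by at most $\alpha Ne^{\alpha N}e^{-T^2}\le1/T$. Thus, for every $A\in\mathcal A$, at least $d/(16q^2)$ columns satisfy $|\Phi_k(A)g_k|\ge e^{T/q}$. Finally, $\sigma^2e^{2T/q}/(16q^2)>R$, because $\sigma\ge e^{-q}$ and $R\le q$.
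\end{proof}

\myparagraph{Descent} Put $\bar G(W)=\E_r\nabla f(Z_r(W))$ and $D_t=\frac2\theta G_tW_t\diag(r^t)$. Then $W_{t+1}=W_t-\frac\eta2D_t$, and the conditional mean of $D_t$ is $\nabla F(W_t)$. On the ball $\|W\|_F^2\le2R$, assumption (A2) gives three bounds: $\|D_t\|_F\le2\sqrt{2R}/\theta\le q$, the map $\bar G$ is $q$-Lipschitz, and $\nabla F$ is Lipschitz with constant $10R/\theta^2\le q^2$.

By Chebyshev's inequality, $\|W_0\|_F^2\le2n$ with probability at least $1-2/d$. Assume this, and stop the process when $\|W_t\|_F^2$ first exceeds $R$. The stopped process stays in the ball above. The three martingales with increments
\[
\eta\big(D_t-\nabla F(W_t)\big),\qquad\eta\big\langle\nabla F(W_t),D_t-\nabla F(W_t)\big\rangle,\qquad\eta\big(G_t-\bar G(W_t)\big)
\]
have second moments at most $4q^4\eta^2N\le8q^4T\eta$. Put $\xi=\eta^{1/3}\le T^{-13}$. By Doob's inequality, with probability at least $1-96q^4T\xi\ge1-\frac12\eta^{1/4}$, all their sums over time intervals have norm at most $\xi$. We work on the intersection of these events with that of Lemma~\ref{lem:uniform}, which has probability at least $1-\eta^{1/4}$.

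Summing $F(W_{t+1})\le F(W_t)-\frac\eta2\langle\nabla F(W_t),D_t\rangle+q^4\eta^2$, we obtain, for $s\le t$ up to the stopping time,
\begin{equation}\label{eq:descent}
F(W_t)+\frac\eta2\sum_{s\le j<t}\|\nabla F(W_j)\|_F^2\le F(W_s)+\xi .
\end{equation}
By Jensen's inequality, $f(W_tW_t^\top)\le F(W_t)\le F(W_0)+\eps$. Since $\tr Z_r(W_0)\le2n/\theta$ for every $r$, (A1) gives $\|W_t\|_F^2\le R$. So the process is never stopped. Moreover $F(W_0)-f^\star\le2R$ by (A2). Then \eqref{eq:descent} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:length}
\eta\sum_{t<N}\|\nabla F(W_t)\|_F\le\sqrt{10RT}\le\sqrt{qT}.
\end{equation}

\myparagraph{The gradients form an admissible sequence} Let $A_t=-G_t$, so that $\|A_t\|\le1$. The block average $B_i$ is within $\xi/h$ of the block average of $-\bar G(W_t)$. Two iterates in blocks $i$ and $i+1$ differ by at most $\xi+\frac\eta2\sum_t\|\nabla F(W_t)\|_F$, where the sum runs over these two blocks. By \eqref{eq:length},
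\[
\sum_i\|B_{i+1}-B_i\|\le K(2\xi/h+q\xi)+q\sqrt{qT}\le T^{2/3}.
\]
So $A$ is admissible. On the other hand, $\frac{\sigma^2}d\sum_k|\Phi_k(A)g_k|^2=\|W_N\|_F^2\le R$. Lemma~\ref{lem:uniform} holds for all sequences at once, including those that depend on the masks. Hence $A\notin\mathcal A$, that is,
\begin{equation}\label{eq:dual}
\lmax\Big(-\eta\sum_tG_t\Big)<(C_0+3)\,T/q .
\end{equation}

\myparagraph{Optimality} By convexity of $f$,
\[
F(W)-f^\star\le\E_r\langle\nabla f(Z_r),Z_r-Z^\star\rangle=\tfrac12\langle\nabla F(W),W\rangle-\langle\bar G(W),Z^\star\rangle .
\]
Sum this along the iterates. Using \eqref{eq:length}, \eqref{eq:dual}, $Z^\star\succeq0$ and $\tr Z^\star\le R$, we get
\[
\eta\sum_{t<N}\big(F(W_t)-f^\star\big)\le\tfrac12\sqrt{RqT}+R\xi+(C_0+3)RT/q\le\eps T/2 ,
\]
provided that $C$ in \eqref{eq:par} is large enough. Since $\eta N\ge T$, some iterate has $F(W_t)\le f^\star+\eps/2$. By \eqref{eq:descent}, $F(W_N)\le f^\star+\eps$. \qed

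\begin{proof}[Proof of Corollary~\ref{cor:nuclear}]
The standard identity $\|A\|_\star=\min\{\frac12\tr Z:Z\succeq0,\ Z_{12}=A\}$ shows that $f^\star$ is the minimum of the convex problem, and that $\ell(\hat A)+\gamma\|\hat A\|_\star^a\le f(W_NW_N^\top)$. Since $\ell\ge0$, we have $\|\nabla\ell(0)\|_F^2\le2L_\ell\ell(0)$. So the maximum in (A1) is polynomially bounded, and $f(Z)\ge\gamma(\frac12\tr Z)^a$ gives a polynomial $R$. Then (A2) holds with a polynomial $L$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{PROOFS OF PROPOSITION \ref{prop:slow} AND COROLLARY \ref{cor:det}}\label{app:slow}

As in \cite{du}, we arrange for each delay to produce a longer one. The stages are linked through a maximum, as in \cite{ny}, and each stage is a $2\times2$ completion problem similar to that of \cite{rc}.

Let $\phi(s)=s^2/2$ for $|s|\le3$, and $\phi(s)=3|s|-9/2$ otherwise. For $Y=\left(\begin{smallmatrix}x&w\\w&z\end{smallmatrix}\right)$, put $\psi(Y)=2\phi(w-1)+\phi(z-1)$.

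\begin{lem}\label{lem:gadget}
There are absolute constants $D\ge102$ and $0<c\le1/D$ with the following property. Let $\Psi=\psi-2cx$, let $Y_0\succeq0$ have $x\in[\frac12,2]$ and $z\le c$, and let
\[
Y_{t+1}=(I-\eta_t\nabla\Psi(Y_t))\,Y_t\,(I-\eta_t\nabla\Psi(Y_t)),\qquad0\le\eta_t\le c .
\]
If $\det Y_s\le1$ for all $s\le t$, then $\tr Y_t\le D$.
\end{lem}
\begin{proof}
Consider first the flow $\dot Y=-GY-YG$, with $G=\nabla\psi(Y)$, started at $\diag(x_0,0)$ with $x_0\in[\frac12,2]$. We have $\dot\psi=-2\tr(GYG)\le0$, and initially $\psi=\frac32$ and $\dot\psi<0$. So $w$ and $z$ stay bounded, $G=\left(\begin{smallmatrix}0&w-1\\w-1&z-1\end{smallmatrix}\right)$, and $\dot x-\dot z=2z(z-1)$.

Suppose that $\psi\ge0.3$ forever. When $z\ge1$, we have $Y\succeq vv^\top$ for $v=(w/z,1)$. Then $\tr(GYG)\ge|Gv|^2=(w-1)^2+((w-1)w/z+z-1)^2$, which is at least a constant times $\psi$. So the total time spent in $\{z\ge1\}$ is finite, and $x$ stays bounded. By LaSalle's principle, there is a limit point with $GY=0$ and $0.3\le\psi<\frac32$. But if $w\ne1$, then $G$ is invertible, $Y=0$ and $\psi=\frac32$. If $w=1$, then $z>0$ and $z(z-1)=0$, so $\psi=0$. This is a contradiction.

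By compactness, there are $s_0$ and $D\ge102$ such that, for every $x_0$, the flow has $\tr Y\le D-1$ on $[0,s_0]$ and $\psi<0.3$ at time $s_0$. For small $c$, Gronwall's inequality shows that the recursion has $\tr Y_t\le D$ until $\sum_t\eta_t$ first reaches $s_0$, and that $\psi\le0.35$ at that moment.

From then on we argue by induction. For small $c$, a step from a point with $\tr Y_t\le D$ does not increase $\Psi$ and gives $\tr Y_{t+1}\le2D$. Hence $\psi(Y_{t+1})\le0.35+4cD\le0.45$, which forces $0.05\le z\le2$ and $|w|\le2$. If $\det Y_{t+1}\le1$, then $x=(w^2+\det Y_{t+1})/z\le100$, and so $\tr Y_{t+1}\le D$.
\end{proof}

\myparagraph{The objective} Let $n=2k$. Let $Y_1,\dots,Y_k$ be the diagonal $2\times2$ blocks of $Z$, with entries $x_j,w_j,z_j$, and put $z_{k+1}=0$. Let $\chi(s)=\int_0^s\min\{u_+,1\}\,du$. For a large absolute constant $\Gamma$, put
\[
E=\Gamma D+2+\max_{Y\succeq0,\ \tr Y\le D}\psi(Y),\qquad\Delta=2E+2,\qquad\bar x=(k\Delta+\Gamma+3)/c .
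\]
Define $2k$ convex functions
\[
y_j=-j\Delta+\psi(Y_j)-cx_j+\chi(\Gamma z_{j+1}+2-cx_j),\qquad y_{k+j}=\tr Y_j-\bar x-k\Delta-4\qquad(1\le j\le k).
\]
Let $f=\max_p\{\langle p,y\rangle-\frac12|p|^2\}$, where $p$ ranges over probability vectors. Then $f$ is convex and $\max y-\frac12\le f\le\max y$. The maximizer $p$ is the Euclidean projection of $y$ onto the simplex. So $\nabla f=\sum_jp_j\nabla y_j$, and $p_j=0$ whenever $y_j\le\max y-1$.

Each block enters at most three of the $y_j$, so $\nabla f$ is globally bounded and Lipschitz, with absolute constants. We have $f=O(n)$ when $Z\succeq0$ and $\tr Z\le4n$, and $f\ge\tr Y_j-O(n)$ for every $j$. Thus (A1) holds with $R=O(n^2)$, and gradient descent with $\eta\le c_0/n^2$ never increases $f$. The block-diagonal matrix with $x_j=\bar x$ and $w_j=z_j=1$ shows that $f^\star\le-k\Delta-3$.

\myparagraph{The trajectory} Call block $j$ \emph{small} if $\tr Y_j\le D$. Let $e_j$ be the first time at which it is not small, and let $s_j$ be the first time at which $p_j>0$. If block $j$ is small, then $y_j\ge-j\Delta-1$. If the next block, when there is one, is also small, then $y_j\le-j\Delta+E$.

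Before $e_k$ we therefore have $f\ge-k\Delta-\frac32\ge f^\star+\frac32$, and $p_{k+j}=0$ for every small block $j$. It remains to show that $\eta e_k\ge c_02^k$. Assume that $e_k<\infty$, and consider only the steps before $e_k$. Until time $s_j$, the two rows of $W$ that belong to block $j$ change in one way only: the second is multiplied by factors in $[0,1]$. So the block stays small and $x_j$ is constant.

No $p_{j'}$ with $j<j'\le k$ is positive before $e_j$. Indeed, at the first such time the blocks $j,\dots,k$ would all be small, giving $y_{j'}\le-j'\Delta+E\le y_j-1$. Consequently $e_j\le s_{j+1}<e_{j+1}$ for all $j<k$.

Put $\tau_j=\eta\sum_{t<e_j}p_j(t)$. Before $e_j$ we have $cx_j\le1$, so the term $\chi$ in $y_j$ has slope one. Each step then multiplies the second row of block $j+1$ by $1-\eta\Gamma p_j$. At time $s_{j+1}$, therefore,
\begin{equation}\label{eq:hole}
z_{j+1}\le2e^{-2\Gamma\tau_j},\qquad\det Y_{j+1}\le4e^{-2\Gamma\tau_j}.
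\end{equation}
At that time $f\le y_{j+1}+1\le-(j+1)\Delta+E+1$, and this bound on $f$ persists. Since $-j\Delta-cx_j\le y_j\le f+\frac12$, from then on $cx_j\ge\Delta-E-2\ge\Gamma D+2$. So the term $\chi$ in $y_j$ has slope zero for $s_{j+1}\le t<e_{j+1}$. During this period, block $j+1$ follows the recursion of Lemma~\ref{lem:gadget} with $\eta_t=\eta p_{j+1}(t)$.

A step of that recursion multiplies the trace and the determinant by at most $e^{C_1\eta_t}$, where $C_1$ does not depend on $\Gamma$. Block $1$ follows the recursion from the start, and its trace grows from at most $4$ to more than $D$. Hence $\tau_1\ge1/C_1$. Suppose that $\tau_j\ge1/C_1$. For large $\Gamma$, \eqref{eq:hole} gives $z_{j+1}\le c$, so by Lemma~\ref{lem:gadget} the determinant of block $j+1$ must exceed $1$ by time $e_{j+1}$. Thus $C_1\tau_{j+1}\ge2\Gamma\tau_j-\log4\ge2C_1\tau_j$. We conclude that $\eta e_k\ge\tau_k\ge2^{k-1}/C_1$. \qed

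\begin{proof}[Proof of Corollary~\ref{cor:det}]
Gradient descent on $F$ multiplies the $i$-th column $w_i$ of $W$ by $I-\eta\E[\nabla f(Z_r)\mid r_i=1]$. Since $\nabla f$ is bounded, over a fixed number of steps the column norms grow by a factor that does not depend on $d$. Hence $\sum_i|w_i|^4\to0$ in probability as $d\to\infty$. For $\theta=\frac12$ and every $i$,
\[
\E\big[\|Z_r-WW^\top\|_F^2\mid r_i=1\big]=\sum_j|w_j|^4 .
\]
So $Z_t=W_tW_t^\top$ satisfies $Z_{t+1}=(I-\eta\nabla f(Z_t))Z_t(I-\eta\nabla f(Z_t))+o(1)$, and $Z_0\to I$. On the fixed horizon $t<c_02^{n/2}/\eta$, it follows that $Z_t$ converges in probability to the trajectory of plain gradient descent started at $Z_0=I$. Proposition~\ref{prop:slow} applies to that trajectory.
\end{proof}

\section{PROOF OF LEMMA \ref{lem:gl}}\label{app:gl}

The case $\theta=\frac12$, and the argument for it given here, should be credited to \cite{openai}.

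Identify the cube with $\{\pm1\}^m$, and use the counting inner product on functions. We may assume that $D\le\sqrt m$, since otherwise the bound is trivial. After subtracting a small constant, we may also assume that $p$ has no zeros. Let $\mathcal U_k$ be the space of functions $\sqrt{|p|}\,u$ with $\deg u\le k$. Let $\Pi_k$ be the orthogonal projector onto $\mathcal U_k\ominus\mathcal U_{k-1}$, which has rank $\binom mk$. Put $M=\sum_k(k-\frac m2)\Pi_k$, so that $\|M\|_F^2=2^mm/4$.

Multiplication by the $i$-th coordinate is a symmetric orthogonal operator $J_i$ that maps $\mathcal U_k$ into $\mathcal U_{k+1}$. So $\Pi_jJ_i\Pi_k=0$ for $|j-k|>1$, and $s\mapsto e^{\mathrm isM}J_ie^{-\mathrm isM}$ is a trigonometric polynomial of degree one with values of norm one. By Bernstein's inequality, $\|MJ_i-J_iM\|\le1$. The $(x,y)$ entry of this commutator is $M_{xy}(y_i-x_i)$. Hence $|M_{xy}|\le\frac12$ for neighbors $x\sim y$. Summing the squared Frobenius norms over $i$ also gives
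\[
\sum_{x,y}\operatorname{dist}(x,y)M_{xy}^2\le2^mm/4=\sum_{x,y}M_{xy}^2 ,
\]
where $\operatorname{dist}$ is the Hamming distance. So the pairs at distance at least two contribute at most $m_0:=\sum_xM_{xx}^2$ to $\|M\|_F^2$. It follows that, with the sum taken over ordered pairs,
\begin{equation}\label{eq:edges}
\sum_{x\sim y}\big(\tfrac14-M_{xy}^2\big)\le2m_0 .
\end{equation}

Let $S$ be multiplication by $\operatorname{sign}(p(x))\prod_ix_i$. The parity function is orthogonal to all polynomials of degree less than $m$, so $\Pi_jS\Pi_k=0$ when $j+k+D<m$. Let $(a,b)$ equal $(j-\frac m2,k-\frac m2)$ with probability $2^{-m}\|\Pi_jS\Pi_k\|_F^2$. Then $a$ and $-b$ have the same centered binomial law, and $a+D\ge-b$. The function $\varphi(s)=s|s|$ satisfies $\varphi(s)-\varphi(s')\ge\frac12(s-s')^2$ for $s\ge s'$. Therefore
\[
\E(a+b)^2+D^2=\E(a+b+D)^2\le2\E[\varphi(a+D)-\varphi(a)]\le2D\sqrt m+4D^2 ,
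\]
and $\|MS+SM\|_F^2=2^m\E(a+b)^2\le5D\sqrt m\,2^m$.

Let $\mathcal E$ be the set of ordered pairs of neighbors on which $g$ differs. On $\mathcal E$ and on the diagonal, $(MS+SM)_{xy}=\pm2M_{xy}$. All terms in \eqref{eq:edges} are nonnegative, so
\[
\tfrac14|\mathcal E|\le\sum_{(x,y)\in\mathcal E}M_{xy}^2+2m_0\le\tfrac12\|MS+SM\|_F^2 .
\]
Thus $2^{-m}|\mathcal E|\le10D\sqrt m$, which is the claim for $\theta=\frac12$.

For general $\theta$, sample $r$ as follows. Each coordinate is independently declared free with probability $\pi=2\min(\theta,1-\theta)$. Free coordinates are uniform, and the others take the more likely value. Given the set of free coordinates, the uniform case bounds the expected number of free coordinates whose flip changes $g$ by $10D\sqrt m$. The event $g(r)\ne g(r^{\oplus t})$ depends only on the coordinates other than $t$, so it is independent of whether $t$ is free. Dividing by $\pi$ completes the proof. \qed

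\end{document}
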